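# A Polynomial-Size Test Set for Ridge-Regularized Design of Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of undirected, uncapacitated networks in which each of $m$ edges has its own construction cost and its own ridge coefficient, or resistance. The Boolean relaxation of this logically constrained problem has a gap of order $m$. We show that every such network nevertheless has an approximate test set: polynomially many circulations that generate all others at a controlled cost. The set does not depend on the demands and is computable in deterministic polynomial time.

Let $\alpha=\exp(O(\sqrt{\log m\log\log m}))$. Up to factors polylogarithmic in the range of the data, in the number of requirements and in $1/\varepsilon$, the test set yields three polynomial-time guarantees:

- For any list of demand scenarios, $\alpha$ times a given budget buys an expected flow cost within $1+\varepsilon$ of the best attainable with that budget.
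- Any feasible system of semidefinite lower bounds on the Laplacian can be met within $1+\varepsilon$ at $\alpha/\varepsilon$ times the optimal cost.
- The sum of fixed, linear and quadratic costs can be minimized within a factor $\alpha$, for one arbitrary commodity or for many splittable origin–destination commodities.

Unless NP has quasi-polynomial-time algorithms, $\alpha$ cannot be replaced by $2^{(\log m)^{1/2-\delta}}$ for any $\delta>0$.

## 1. Introduction

In many planning problems, a continuous quantity can be nonzero only after a fixed charge has been paid. Bertsimas, Cory-Wright and Pauphilet [1] argue that the tractability of these problems is governed by how the continuous variables are regularized, and they put forward a ridge penalty as an alternative to big-$M$ constraints. Network design is their running example. It is also a case where their bounds say little: on large networks, the optimality gaps they report are often 100% or more.

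In this work, we ask what a polynomial-time algorithm can guarantee for ridge-regularized network design. For undirected networks with polynomially bounded data, and under a standard complexity assumption, the answer is a factor $\exp((\log m)^{1/2\pm o(1)})$. The algorithm rests on a structural property of circulations, which applies equally to stochastic, robust and spectral design.

### 1.1. Problem Formulation and Main Contributions

Let $G=(V,E)$ be an undirected multigraph with $n$ nodes and $m$ edges, and let $A$ be its incidence matrix under an arbitrary orientation. Edge $e$ has a construction cost $c_e\ge0$ and a resistance $r_e>0$. A design $z\in\{0,1\}^E$ costs $c^\top z$ to build. It serves a demand vector $b$ at cost

$$f(z;b):=\min_{x\in\mathbb R^E}\ \sum_e r_ex_e^2\quad\text{s.t.}\quad Ax=b,\qquad x_e=0\ \text{ if } z_e=0. \tag{1}$$

Let $L_z:=A\,\mathrm{Diag}(z_e/r_e)A^\top$ be the Laplacian of the design. Then $f(z;b)=b^\top L_z^+b$ if $b$ lies in the range of $L_z$, and $f(z;b)=\infty$ otherwise. We write $R:=\max_e r_e/\min_e r_e$. A uniform ridge penalty has $R=1$.

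> **Example 1.** Join $s$ to $t$ by $k$ disjoint routes. Each route has a free edge of resistance $1$, followed by an edge of cost $1$ and resistance $1/k$. We send one unit of flow with a budget of $1$. The Boolean relaxation $z\in[0,1]^E$ opens each costly edge to the extent $1/k$ and attains $f=2/k$. A binary design of cost $C$ has $f\ge1/C$. Coming within a factor of two of the relaxation therefore takes a budget of at least $m/8$.

The example shows that a subpolynomial guarantee cannot be obtained by comparison with the Boolean relaxation. We take another route and make three main contributions.

First, we construct a polynomial-size approximate test set for (1) (Theorem 1). It implies that if some cheap extension of a design reduces the flow cost, then some member of the set reduces it at a comparable rate per unit spent.

Second, we derive a forward selection method for arbitrary demand scenarios (Theorem 3). It loses a factor $1+\varepsilon$ in flow cost and a factor $\alpha\log^2(2R)\log(2R/\varepsilon)$ in the budget.

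Third, we extend the method to arbitrary systems of constraints $L_z\succeq M_j$, met within a factor $1+\varepsilon$ (Theorem 4). We also extend it to total-cost minimization with linear flow costs, where no constraint is violated (Theorem 5).

A complementary hardness result shows that the factor $\alpha$ is nearly optimal (Proposition 10). All results concern undirected edges without hard capacities and with no further constraints on $z$.

### 1.2. Background and Literature Review

**Network design with quadratic costs.** Chan, Lau, Schild, Wong and Zhou [2] minimize the $s$–$t$ effective resistance under a hard budget. They obtain a factor $8$ for unit costs and resistances and $O(R)$ for unit costs. They also show that the relaxation has unbounded gap for general data, and ask whether a constant factor is possible there.

Lau and Zhou [3] round the relaxation under general spectral constraints. They satisfy these constraints exactly, but add $O(n\max_ec_e/\varepsilon)$ to the cost. This can be of order $n$ times the optimum, for instance when a few edges are to be added to an existing network.

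For origin–destination routing, polylogarithmic ratios are known when $c_e/r_e$ is the same on every edge [4, 5]. For heterogeneous edges, the ratio of [6, 7] is $O(\max_e\sqrt{c_e/r_e})$. We know of no published subpolynomial guarantee for general costs and resistances, even for one source and one sink.

**Test sets and forward selection.** Test sets in integer optimization go back to Graver [8] and are usually exponentially large. Without fixed charges, a small family of cycles suffices to compute electrical flows [9]. Our use of the test set follows the analysis of forward selection in sparse approximation [10, 11], where the loss is a condition number. The test set replaces that condition number by a subpolynomial factor.

We also use Räcke's decomposition [12], randomized rounding [13], and the device of Azar and Epstein [14] of paying for rounding variance with a linear term. Our multicommodity reduction is a cut-matching game [15] with the entropy potential of [16]. Repeated single-commodity calls were used for a similar purpose in [17].

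### 1.3. Structure

Section 2 states the test set theorem and derives the design guarantees from it. Section 3 proves the theorem. Section 4 gives the lower bound and compares regularizers. Two proofs are deferred to Appendix A.

**Notation.** We write $\langle x,y\rangle:=\sum_er_ex_ey_e$ and $\|x\|^2:=\langle x,x\rangle$. The cost of the support of $x$ is $c(x):=\sum_{e:x_e\ne0}c_e$, and $|x|$ is the entrywise absolute value. A *circulation* satisfies $Ax=0$. A *$u$–$v$ flow of value $q$* satisfies $Ax=q(\mathbf 1_u-\mathbf 1_v)$. All data are rational, $G$ has no loops or isolated nodes, and $m\ge16$. The symbol $\alpha$ denotes a factor $\exp(O(\sqrt{\log m\log\log m}))$ whose absolute constant may change between statements.

## 2. Framework and Examples

### 2.1. Examples

We consider two ways of measuring a design. In both, existing edges are modeled by $c_e=0$.

**Stochastic demands.** Given demand vectors $b^1,\dots,b^k$ with weights $\omega_j>0$, let

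$$f(z):=\sum_j\omega_jf(z;b^j).\tag{2}$$

One scenario $\mathbf 1_s-\mathbf 1_t$ gives the $s$–$t$ effective resistance. One scenario for each pair of nodes gives the Kirchhoff index.

**Spectral requirements.** Given positive semidefinite matrices $M_1,\dots,M_k$, consider

$$\min_{z\in\{0,1\}^E}\ c^\top z\quad\text{s.t.}\quad L_z\succeq M_j\quad\forall j\in[k].\tag{3}$$

By Schur complements, $L_z\succeq BB^\top$ holds exactly when $f(z;B\xi)\le1$ for all $\xi$ in the Euclidean unit ball. Problem (3) thus includes robust design for demands in a union of centered ellipsoids. It also includes upper bounds on any number of effective resistances, and lower bounds on the algebraic connectivity.

### 2.2. A Test Set

Adding the best multiple of a circulation $y$ to a flow $x$ saves $\langle x,y\rangle^2/\|y\|^2$ and costs at most $c(y)$. The relevant size of $y$ is therefore $\|y\|\sqrt{c(y)}$. Our main theorem says that a small set generates every circulation without much increase in this size.

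**Theorem 1.** *Suppose that $c>0$. A deterministic polynomial-time algorithm computes a set $\mathcal D$ of $m^{O(1)}$ nonzero circulations such that every circulation $y$ can be written as $y=\sum_{a\in\mathcal D}\lambda_aa$ with*

$$\sum_{a}|\lambda_a|\,\|a\|\sqrt{c(a)}\ \le\ \alpha\log(2R)\,\|y\|\sqrt{c(y)},\tag{4}$$

*and with $c(a)\le\alpha\,c(y)$ whenever $\lambda_a\neq0$.*

The members of $\mathcal D$ need not be simple cycles. They may split and merge many times, which is how cheap resistive edges feed an expensive conductive one. We prove the theorem in Section 3.

### 2.3. From the Test Set to a Design

We first need a starting point.

**Lemma 2.** *Given finitely many demand vectors that some design serves, one can find in polynomial time a design that serves them all, at no more than twice the least possible construction cost. Moreover, if $z$ and $z'$ both serve $b$, then $f(z;b)\le m^2R\,f(z';b)$.*

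*Proof.* Let $h(T)=1$ if one of the vectors has a nonzero sum over $T\subseteq V$, and let $h(T)=0$ otherwise. A design serves all the vectors exactly when it crosses every cut with $h(T)=1$. We have $h(V)=0$, $h(T)=h(V\setminus T)$, and $h(T\cup T')\le\max\{h(T),h(T')\}$ for disjoint sets. For such functions, Goemans and Williamson [18] give a 2-approximation.

Routing $b$ on a spanning forest of $z$ gives $f(z;b)\le m\,r_{\max}\|b\|_1^2/4$. Every flow with $Ax=b$ has $\sum_e|x_e|\ge\|b\|_1/2$, so $f(z';b)\ge r_{\min}\|b\|_1^2/(4m)$. ∎

**Theorem 3.** *Let $f$ be as in (2), let $\varepsilon\in(0,1]$, and let $C$ be a budget for which $f^\star:=\min\{f(z):c^\top z\le C\}$ is finite. A deterministic polynomial-time algorithm finds a design $z$ with*

$$f(z)\le(1+\varepsilon)f^\star,\qquad c^\top z\le\alpha\log^2(2R)\log(2R/\varepsilon)\,C.$$

*Proof.* We identify designs with edge sets, and let $S^\star$ attain $f^\star$. If $C=0$, we build all free edges. Otherwise, we delete the edges that cost more than $C$ and start from the design $S$ of Lemma 2. It costs at most $2C$ and satisfies $f(S)\le m^2Rf^\star$.

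*One step.* Put $c'_e=C/m$ for $e\in S$ and $c'_e=c_e+C/m$ for $e\notin S$. Compute the set $\mathcal D$ of Theorem 1 for the costs $c'$. Let $\alpha_1$ be the factor in that theorem and let $N=m^{O(1)}$ bound the size of $\mathcal D$. Call $a\in\mathcal D$ *eligible* if $c'(a)\le2\alpha_1C$.

Let $x^j$ be the optimal flow for $b^j$ on $S$. Choose an eligible $a$ that maximizes

$$\rho(a):=\frac{\sum_j\omega_j\langle x^j,a\rangle^2}{\|a\|^2\,c'(a)},$$

and add its support to $S$. Denote the maximum by $\rho$, with $\rho=0$ if nothing is eligible. The flows $x^j-\langle x^j,a\rangle a/\|a\|^2$ are feasible for the new design. Hence $f$ falls by at least $\rho\,c'(a)$, while the construction cost grows by at most $c'(a)$.

*Progress.* We claim that, before the step,

$$f(S)-f^\star\le\rho\,T,\qquad\text{where } T:=8\alpha_1^2\log^2(2R)\ln(2N)\,C.\tag{5}$$

Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the circulations supported on $S\cup S^\star$. The optimal flow for $b^j$ on $S\cup S^\star$ is $x^j-\Pi x^j$. Let $\xi:=\sum_j\sqrt{\omega_j}\,g_jx^j$, where the $g_j$ are independent standard Gaussians. Then

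$$f(S)-f^\star\le f(S)-f(S\cup S^\star)=\sum_j\omega_j\|\Pi x^j\|^2=\mathbb E\|\Pi\xi\|^2.$$

The circulation $y=\Pi\xi$ has $c'(y)\le2C$, so Theorem 1 expresses it through eligible members of $\mathcal D$. Let $Z$ be the maximum of $|\langle\xi,a\rangle|/(\|a\|\sqrt{c'(a)})$ over these members. By (4),

$$\|y\|^2=\langle\xi,y\rangle\le Z\,\alpha_1\log(2R)\,\|y\|\sqrt{2C}.$$

Now $Z$ is the largest absolute value of at most $N$ centered Gaussians, whose variances are $\rho(a)\le\rho$. Therefore $\mathbb EZ^2\le4\rho\ln(2N)$, and (5) follows.

*Termination.* By (5), each step multiplies a positive gap $f(S)-f^\star$ by at most $\exp(-c'(a)/T)$. We stop when $\rho=0$, or when the values $c'(a)$ sum to at least $T\ln(m^2R/\varepsilon)$. In both cases $f(S)\le(1+\varepsilon)f^\star$. The total cost is at most $2C+T\ln(m^2R/\varepsilon)+2\alpha_1C$.

Each $x^j$ is orthogonal to the circulations supported on $S$. A step with $\rho>0$ thus adds a new edge, and there are at most $m$ steps. ∎

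*Remark.* Suppose that the objective in (1) is replaced by $x^\top Qx$, where $\mathrm{Diag}(r)\preceq Q\preceq\chi\,\mathrm{Diag}(r)$. Then (4) holds in the $Q$-norm with an extra factor $\sqrt\chi$. The same proof gives Theorem 3 with budget factor $\chi\alpha\log^2(2R)\log(2\chi R/\varepsilon)$.

### 2.4. Spectral Requirements

**Theorem 4.** *Suppose that Problem (3) is feasible, with optimal value $\mathrm{OPT}$, and let $\varepsilon\in(0,1]$. A deterministic algorithm, polynomial in the input size and $1/\varepsilon$, finds a design $z$ with $(1+\varepsilon)L_z\succeq M_j$ for all $j\in[k]$ and*

$$c^\top z\le\alpha\,\varepsilon^{-1}\log(2k)\log^4(2R/\varepsilon)\ \mathrm{OPT}.$$

*Proof.* The set $\{0\}\cup\{2^ic_e:e\in E,\ 0\le i\le\lceil\log_2m\rceil\}$ contains a budget $C\in[\mathrm{OPT},2\,\mathrm{OPT}]$. We try every value and keep the cheapest output that meets the relaxed requirements. It suffices to analyze this $C$.

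Discard any zero matrices, and write $M_j=B_jB_j^\top$ with $B_j$ of full column rank. For a design that serves all columns of all $B_j$, let $X(z)$ be block diagonal with blocks $X_j(z)=B_j^\top L_z^+B_j$. Its order is $D\le kn$. An optimal design $z^\star$ has $X(z^\star)\preceq I$. Lemma 2, applied to the columns of the $M_j$, gives $z^0$ with $c^\top z^0\le2C$ and $X(z^0)\preceq m^2R\,I$.

Let $p:=\lceil6\ln(2D)/\varepsilon\rceil$. Given $z^t$, form

$$W:=\sum_jB_jX_j(z^t)^{p-1}B_j^\top=\sum_j(M_jL_{z^t}^+)^{p-1}M_j.$$

This matrix is rational and positive semidefinite, so an $LDL^\top$ factorization writes $\operatorname{tr}(WL_z^+)$ in the form (2). Apply Theorem 3 with budget $C$ and accuracy $\varepsilon/6$, and let $z^{t+1}$ be the union of its output with $z^t$.

Put $X=X(z^t)$ and $X'=X(z^{t+1})$, so that $0\preceq X'\preceq X$. If $v$ is a unit eigenvector of $X'$ with eigenvalue $\lambda$, Jensen's inequality gives $v^\top X^{p-1}v\ge(v^\top Xv)^{p-1}\ge\lambda^{p-1}$. Consequently,

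$$\operatorname{tr}X'^p\le\operatorname{tr}(X^{p-1}X')\le(1+\tfrac\varepsilon6)\operatorname{tr}\big(X^{p-1}X(z^\star)\big)\le(1+\tfrac\varepsilon6)\,D^{1/p}(\operatorname{tr}X^p)^{1-1/p}.$$

The second inequality is Theorem 3. The third uses $X(z^\star)\preceq I$ and Hölder's inequality.

Thus $u_t:=\ln(\operatorname{tr}X(z^t)^p/D)$ satisfies $u_{t+1}\le\varepsilon/6+(1-1/p)u_t$, with $u_0\le p\ln(m^2R)$. After $t=\lceil p\ln(6\ln(m^2R)/\varepsilon)\rceil$ rounds we have $u_t\le p\varepsilon/3$, and so

$$\lambda_{\max}(X(z^t))\le\exp\big((u_t+\ln D)/p\big)\le e^{\varepsilon/2}\le1+\varepsilon.$$

Summing the costs of the rounds completes the proof. ∎

### 2.5. Linear Costs and Multiple Commodities

Now let edge $e$ also have a linear cost $d_e\ge0$, and define the total cost

$$\Phi(x):=\sum_{e:\,x_e\ne0}\big(c_e+d_e|x_e|+r_ex_e^2\big).$$

**Theorem 5.** *Suppose that $c$, $d$, $r$ and the demands are integers of absolute value at most $U$. A deterministic polynomial-time algorithm minimizes $\Phi(x)$ within a factor $\alpha\log^{O(1)}(2U)$ in each of the following cases.*

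*(a) The vector $x$ satisfies $Ax=b$, for an arbitrary feasible demand vector $b$.*

*(b) Pairs of nodes have demands that must be routed, possibly along several paths, and $x_e$ is the total traffic on edge $e$.*

The proof is in Appendix A.1. Case (b) covers any number of single-source commodities, which is the demand pattern in the experiments of [1].

## 3. An Efficient Construction of the Test Set

Let $F(x):=c(x)+\|x\|^2$, and note that $F(x_1+\dots+x_k)\le k\sum_jF(x_j)$. We first handle integer circulations with small entries. Section 3.4 removes this restriction.

We may assume that $G$ is connected, because joining its components by bridges changes no circulation and at most doubles $m$. Set

$$\Lambda:=\big\lceil\exp\sqrt{\ln m\ln\ln m}\,\big\rceil,\qquad J:=\lfloor\log_\Lambda m\rfloor,\qquad q_i:=\Lambda^i.$$

### 3.1. Overall Scheme

At each scale $q_i$, we compute one reference flow for each pair of nodes. One flow per pair might seem too few, since the best way to join two nodes depends on the rest of the solution. However, two flows with the same ends differ by a circulation. We will show that the members of the test set account for this difference. Reference flows therefore never need to be recomputed, and this keeps the running time polynomial.

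**Lemma 6.** *Given a vector $x$ and a finite set $\mathcal D$ of vectors, let*

$$\Psi(\lambda):=\Big\|x+\sum_{a\in\mathcal D}\lambda_aa\Big\|^2+\sum_{a\in\mathcal D}|\lambda_a|F(a).$$

*One can compute in deterministic polynomial time an integer vector $\hat\lambda$ with $\Psi(\hat\lambda)\le2\min_{\lambda\in\mathbb R^{\mathcal D}}\Psi(\lambda)$.*

*Proof.* Find a minimizer $\lambda$ by convex quadratic optimization [19]. Round its entries independently to adjacent integers, preserving their means. Then $\mathbb E|\hat\lambda_a|=|\lambda_a|$ and $\operatorname{Var}\hat\lambda_a\le|\lambda_a|$. Hence

$$\mathbb E\Psi(\hat\lambda)=\Psi(\lambda)+\sum_a\operatorname{Var}(\hat\lambda_a)\|a\|^2\le2\Psi(\lambda).$$

The same formula gives the conditional expectations, so the entries can be fixed one at a time. ∎

> **Algorithm 1** (test set construction). Set $\mathcal D_{-1}=\emptyset$. For $i=0,\dots,J$:
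>
> 1. **Links.** For every edge $e$, the flow $q_i\mathbf 1_e$ is a link. If $i\ge1$, then for every pair $u\ne v$ apply Lemma 6 to $\Lambda x^{i-1}_{uv}$ and $\mathcal D_{i-1}$. The resulting flow $h^i_{uv}:=\Lambda x^{i-1}_{uv}+\sum_a\hat\lambda_aa$ is also a link. Reversals of links are links.
> 2. **Distances.** View each link $h$ as an edge of length $F(h)$ between its ends. Let $w_i$ be the shortest-path metric on $V$.
> 3. **Reference flows.** For each pair $u\neq v$, take the union of the supports of the links on a shortest $u$–$v$ path. Let $x^i_{uv}$ be the minimum-norm $u$–$v$ flow of value $q_i$ on this union. Choose these so that $x^i_{vu}=-x^i_{uv}$, and set $x^i_{uu}=0$.
> 4. **Circulations.** Form $\mathcal D_i$ by adding to $\mathcal D_{i-1}$ the nonzero vectors among
>    - $h-x^i_{uv}$, for each link $h$ from $u$ to $v$;
>    - the triangles $x^i_{uv}+x^i_{vt}+x^i_{tu}$, for all nodes $u,v,t$.

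Each scale adds $O(m+n^3)$ circulations. The numbers also stay small. Every vector produced is an integer combination of unit vectors and of the polynomially many reference flows. Each reference flow solves a linear system determined by a subgraph, $r$ and $q_i$, so all vectors share a denominator of polynomial bit length. Their magnitudes are controlled by $\|h^i_{uv}\|^2\le2\|\Lambda x^{i-1}_{uv}\|^2$. Algorithm 1 therefore runs in polynomial time.

The reference flows satisfy

$$F(x^i_{uv})\le w_i(u,v).\tag{6}$$

To see this, let $h_1,\dots,h_k$ be the links on the shortest path and let $H$ be the union of their supports. The cost of $H$ is at most $\sum_jc(h_j)$. The effective resistance in $H$ between the ends of $h_j$ is at most $\|h_j\|^2/q_i^2$. Effective resistance obeys the triangle inequality [20], so $\|x^i_{uv}\|^2\le\sum_j\|h_j\|^2$. This holds however much the links overlap.

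### 3.2. Flows in Series and in Parallel

For a circulation $y$, define

$$\ell_i(y):=\min\Big\{\sum_a|\lambda_a|F(a):\ y=\sum_{a\in\mathcal D_i}\lambda_aa,\ \ \lambda\text{ integer}\Big\},$$

with $\ell_i(y)=\infty$ if there is no such representation. The function $\ell_i$ is even, subadditive and nonincreasing in $i$. It also satisfies $c(y)\le\ell_i(y)$.

The *price* of a $u$–$v$ flow $p$ of value $q_i$ is

$$\pi_i(p):=w_i(u,v)+\ell_i(p-x^i_{uv}).$$

When $u=v$, the price is just $\ell_i(p)$. Put $\kappa:=1+6\lceil\log_2n\rceil$.

**Lemma 7.**

*(a) Every link $h$ of scale $i$ satisfies $\pi_i(h)\le5F(h)$.*

*(b) Let $p_j$ be a $v_{j-1}$–$v_j$ flow of value $q_i$ for $j=1,\dots,k$, where $k\le n$ and possibly $v_0=v_k$. Then $\pi_i(\sum_jp_j)\le\kappa\sum_j\pi_i(p_j)$.*

*(c) Let $i<J$ and $u\ne v$, and let $P$ be the sum of $u$–$v$ flows $p_1,\dots,p_\Lambda$ of value $q_i$. Then $\pi_{i+1}(P)\le18\big(\|P\|^2+\sum_j\pi_i(p_j)\big)$.*

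*Proof.* (a) By (6), $F(x^i_{uv})\le w_i(u,v)\le F(h)$. Hence $\ell_i(h-x^i_{uv})\le F(h-x^i_{uv})\le4F(h)$.

(b) Bisect the index interval $[0,k]$ recursively. To an interval $[s,t]$ that is split at $o$, assign the triangle $x^i_{v_sv_o}+x^i_{v_ov_t}-x^i_{v_sv_t}$. These triangles sum to $\sum_jx^i_{v_{j-1}v_j}-x^i_{v_0v_k}$.

By (6) and the triangle inequality for $w_i$, the triangle of $[s,t]$ has $F$-value at most $6\sum_{s<j\le t}w_i(v_{j-1},v_j)$. There are at most $\lceil\log_2n\rceil$ levels of bisection. Therefore

$$\pi_i\Big(\sum_jp_j\Big)\le\kappa\sum_jw_i(v_{j-1},v_j)+\sum_j\ell_i\big(p_j-x^i_{v_{j-1}v_j}\big)\le\kappa\sum_j\pi_i(p_j).$$

(c) Write $x=x^i_{uv}$, $h=h^{i+1}_{uv}$ and $\Theta=\|P\|^2+\sum_j\pi_i(p_j)$. Since $P-\Lambda x=\sum_j(p_j-x)$, we have $\|P\|^2+\ell_i(P-\Lambda x)\le\Theta$. The minimum in Lemma 6 is thus at most $\Theta$, and

$$\|h\|^2+\ell_i(h-\Lambda x)\le2\Theta.$$

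Also $c(h)\le c(x)+\ell_i(h-\Lambda x)$ and $c(x)\le w_i(u,v)\le\Theta$. It follows that $F(h)\le3\Theta$ and $\ell_i(P-h)\le3\Theta$. By (a), $\pi_{i+1}(P)\le\pi_{i+1}(h)+\ell_i(P-h)\le18\Theta$. ∎

### 3.3. Changing Scale

To apply Lemma 7(c), we must regroup small flows into bundles with common ends. We use the following theorem of Räcke [12].

> Every connected undirected capacitated graph on $n$ nodes has a laminar family of node sets, containing the full set and all singletons, with this property. If, for each set in the family, the multicommodity demand that it separates is at most the capacity of its cut, then the demand can be routed fractionally with congestion $O(\log^3n)$.

**Lemma 8.** *Let $H$ be a directed multigraph on $V$ in which out-degree minus in-degree equals $\Lambda\beta_v$ at each node $v$, with $\beta$ integer. There is a list of ordered pairs $(u,v)$ of distinct nodes with $\sum(\mathbf 1_u-\mathbf 1_v)=\beta$, and for each pair there are $\Lambda$ simple $u$–$v$ paths in $H$, ignoring directions, such that every arc lies on at most $K=O(\log^3n)$ of all these paths. The list is empty if $\beta=0$.*

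*Proof.* Treat each component separately. Merge the arcs between any two nodes into an undirected edge whose capacity is their number, and take Räcke's family.

Place $|\beta_v|$ tokens with the sign of $\beta_v$ at each node $v$. Process the sets from small to large. In each set, match as many unmatched tokens of opposite signs as possible. The matched tokens form the pairs.

A set $T$ of the family separates exactly $|\beta(T)|$ pairs, where $\beta(T)=\sum_{v\in T}\beta_v$. At least $\Lambda|\beta(T)|$ arcs cross its cut. Hence $\Lambda$ units per pair can be routed fractionally with congestion $O(\log^3n)$.

Sample $\Lambda$ paths per pair independently from this routing. By a Chernoff bound and a union bound over at most $n^2$ edges, there is an outcome in which every edge of capacity $t$ is used $O(t\log^3n)$ times. Spread these uses evenly over its $t$ arcs. ∎

Lemma 8 is needed only in the analysis. We take $K\ge1$.

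**Proposition 9.** *Every integer circulation $y$ with entries of absolute value at most $m$ satisfies $\ell_J(y)\le\alpha F(y)$.*

*Proof.* Write each $|y_e|$ in base $\Lambda$. Let $\mathcal E_i$ be the multiset that contains, for each $e$, as many copies of $\operatorname{sign}(y_e)q_i\mathbf 1_e$ as the digit of $q_i$. The members of $\mathcal E_0,\dots,\mathcal E_J$ sum to $y$. By Lemma 7(a),

$$\sum_{p\in\mathcal E_i}\pi_i(p)\le5\Lambda F(y).\tag{7}$$

*Regrouping.* We construct multisets $\mathcal P_i$ of flows of value $q_i$ such that

$$y_i:=\sum_{p\in\mathcal P_i}p+\sum_{j>i}\sum_{p\in\mathcal E_j}p$$

is a circulation. Start with $\mathcal P_0=\mathcal E_0$, so that $y_0=y$.

View each member of $\mathcal P_i$ as an arc between its ends. Since $y_i$ is a circulation and its second sum is divisible by $q_{i+1}$, Lemma 8 applies. Each path in that lemma defines a flow of value $q_i$, namely the signed sum of the members along it. The $\Lambda$ path flows of a pair add up to a *bundle* of value $q_{i+1}$.

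Let $\mathcal P_{i+1}$ consist of these bundles and of $\mathcal E_{i+1}$. The bundles have the same net supplies as $\mathcal P_i$, so $y_{i+1}$ is a circulation. For $i=J$ there are no bundles, and we set $y_{J+1}=0$.

*The difference between scales.* Let $\Omega_i:=\sum_{p\in\mathcal P_i}\pi_i(p)$. The circulation $y_i-y_{i+1}$ is the sum of $\mathcal P_i$ minus the sum of the bundles. It is thus a sum of members of $\mathcal P_i$ and their reversals, in which each member occurs at most $K+1$ times. The corresponding arcs are balanced at every node, so they split into simple directed cycles. Lemma 7(b), applied to each cycle, gives

$$\ell_i(y_i-y_{i+1})\le\kappa(K+1)\,\Omega_i.\tag{8}$$

*Growth of the prices.* Regrouping multiplies the total absolute flow on each edge by at most $K$. Induction gives

$$\sum_{p\in\mathcal P_i}|p|\le K^i\sum_{j\le i}\sum_{p\in\mathcal E_j}|p|\le K^i|y|.$$

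Hence the bundles $P$ formed from $\mathcal P_i$ satisfy

$$\sum_P\|P\|^2\le\Big\|\sum_P|P|\Big\|^2\le K^{2i+2}F(y).$$

Lemma 7(b), Lemma 7(c) and (7) now give, for $i<J$,

$$\Omega_{i+1}\le18\big(K^{2i+2}F(y)+\kappa K\,\Omega_i\big)+5\Lambda F(y).$$

Since $\Omega_0\le5\Lambda F(y)$, it follows that $\Omega_i\le5\Lambda(23\kappa K^2)^iF(y)$. Summing (8) over $i$ yields

$$\ell_J(y)\le\Lambda\,(\log m)^{O(J+1)}F(y).$$

As $J\le\sqrt{\ln m/\ln\ln m}$, this factor is $\exp(O(\sqrt{\log m\log\log m}))$. ∎

### 3.4. Proof of Theorem 1

Run Algorithm 1 with resistances $\mu r$ for every $\mu=2^jc_e/r_{e'}$, where $e,e'\in E$ and $j$ is an integer with $|j|\le3\log_2m+1$. Let $\mathcal D$ be the union of the resulting sets. It has $m^{O(1)}$ members. Below, $\|\cdot\|$ refers to the original resistances and $\alpha_0$ is the factor in Proposition 9.

First let $y\neq0$ be an integer circulation with entries of absolute value at most $m$. Let $e$ be the costliest and $e'$ the most resistive edge in its support. Then $c(y)\in[c_e,mc_e]$ and $\|y\|^2\in[r_{e'},m^3r_{e'}]$. One of our values of $\mu$ therefore satisfies $c(y)\le\mu\|y\|^2\le2c(y)$. Proposition 9 gives an integer representation $y=\sum_a\lambda_aa$ with

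$$\sum_a|\lambda_a|\big(c(a)+\mu\|a\|^2\big)\le3\alpha_0\,c(y)\le3\alpha_0\sqrt\mu\,\|y\|\sqrt{c(y)}.$$

By integrality, each member used has $c(a)\le3\alpha_0c(y)$. Since $c(a)+\mu\|a\|^2\ge2\sqrt\mu\,\|a\|\sqrt{c(a)}$, we also get

$$\sum_a|\lambda_a|\,\|a\|\sqrt{c(a)}\le\tfrac32\alpha_0\,\|y\|\sqrt{c(y)}.\tag{9}$$

Now let $y\ne0$ be any circulation, scaled so that $\max_e|y_e|=1/2$. Decompose it into at most $m$ weighted cycles that agree with its signs, and expand the weights in binary. This gives $y=\sum_{j\ge1}2^{-j}y^j$. Each $y^j$ is an integer circulation with entries of absolute value at most $m$, and $2^{-j}|y^j|\le|y|$. Thus $c(y^j)\le c(y)$ and

$$2^{-j}\|y^j\|\le\|y\|\min\big\{1,\ 2^{1-j}m^{3/2}\sqrt R\big\}.$$

The right-hand sides sum to $O(\log(mR))\|y\|$. Apply (9) to each $y^j$ and add the representations. The coefficients converge absolutely because $\|a\|\sqrt{c(a)}>0$ for all $a\in\mathcal D$. Absorbing $\log m$ into $\alpha$ gives (4). ∎

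## 4. Ridge Versus Big-$M$ Regularization: A Complexity Perspective

The exponent $1/2$ in our guarantees cannot be improved, even for a single pair of terminals.

**Proposition 10.** *Fix $\delta\in(0,1/2)$ and let $\beta=2^{(\log m)^{1/2-\delta}}$. Unless NP has deterministic quasi-polynomial-time algorithms, no polynomial-time algorithm distinguishes the following two cases, given $C>0$ and an instance with $b=\mathbf 1_s-\mathbf 1_t$ and $R\le m$:*

*(i) some design has $c^\top z\le C$ and $f(z;b)\le C$;*

*(ii) every design has $c^\top z+f(z;b)>2\beta C$.*

The proof is in Appendix A.2. It rules out replacing $\alpha$ by $\beta$ in Theorems 3–5, and hence in Theorem 1. Under the same assumption, it answers the question of [2] negatively.

Table 1 places these results next to those for the other modeling choices. In the worst case, ridge regularization is easier than tight big-$M$ bounds and harder than no regularization.

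**Table 1.** Polynomial-time approximability of the total cost in undirected networks with $k$ origin–destination pairs. The ridge row assumes polynomially bounded integer data. Lower bounds assume that NP has no quasi-polynomial-time algorithms.

| Regularization | Approximability |
|---|---|
| None, or a big-$M$ bound that never binds | $O(\log k)$ [21] |
| Ridge | $\exp((\log m)^{1/2\pm o(1)})$ (Theorem 5, Proposition 10) |
| Binding, edge-dependent big-$M$ bounds | Label-cover hard, even for $k=1$ [22] |

The construction uses the quadratic penalty in two essential places. Independent rounding errors add in squared norm (Lemma 6), and the minimum flow cost between two nodes is a metric, which gives (6).

## 5. Conclusion

We showed that the circulations of an undirected ridge-regularized network admit a polynomial-size approximate test set that does not depend on the demands. For polynomially bounded data, this one object gives subpolynomial guarantees in polynomial time for stochastic, robust, spectral and origin–destination design.

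The guarantees are asymptotic, and we make no claim about practical running times. We leave open whether the logarithmic dependence on the data can be removed. We also leave open whether Theorem 5 extends to several commodities that each have many sources and many sinks.

## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 5: Total Cost

**(a)** Assume that $b\neq0$. Then $\mathrm{OPT}\ge1/m$. An optimal flow is acyclic, so it satisfies $|x_e|\le mU$.

Replace each edge $e$ by parallel copies, one for each power of two $q$ between $1/(2m^2U)$ and $2mU$. Copy $q$ has construction cost $c_e+d_eq$, resistance $r_e+d_e/q$, and no linear cost.

Placing the optimal flow of $e$ on the smallest copy with $q\ge|x_e|$ shows that the new optimum is at most $3\,\mathrm{OPT}+1/m\le4\,\mathrm{OPT}$. Conversely, $|x|\le q+x^2/q$, so merging the flows on the copies increases the total cost by a factor $O(\log(mU))$ at most.

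It remains to apply Theorem 3 to the new instance with $\varepsilon=1$, trying the budgets listed in the proof of Theorem 4. The new instance has $O(m\log(mU))$ edges and resistance ratio $(mU)^{O(1)}$, which gives the stated factor.

**(b)** On nonnegative vectors, $\Phi$ is monotone and satisfies $\Phi(x_1+\dots+x_T)\le T\sum_t\Phi(x_t)$. Round the demands up to powers of two and treat each value separately. This loses a factor $O(\log^2(2U))$. After rescaling, we have $k\le n^2$ pairs with unit demands.

By trying powers of two, we may assume that we know a value $\Theta$ between the optimum of this instance and twice that optimum. Let $\rho$ be the ratio in (a) for the auxiliary instances below, whose sizes and scaled data are polynomial in $m$ and in $mU$, respectively. It suffices to route half of the pairs at cost $O(\rho^3\log^6(2k))\Theta$, since we can repeat this $O(\log(2k))$ times.

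Treat the $2k$ endpoints as distinct tokens. Token $u$ holds a probability vector $p_u$ on the tokens, initially concentrated on $u$. We maintain a routing that delivers $p_u(w)$ units from $w$ to $u$, for all $u$ and $w$.

Call a pair $(s,t)$ *close* if $\|p_s-p_t\|_1\le1$. A close pair has $\sum_w\min\{p_s(w),p_t(w)\}\ge1/2$. Joining paths at each $w$ therefore routes all close pairs with at most twice the current traffic. We stop once half of the pairs are close. Until then, we repeat three steps.

*Separate.* Let $\eta=1/(2\lceil\log_{9/8}(2k)\rceil+2)$. Among the remaining tokens, grow a ball in the distance $\|p_u-p_v\|_1$, in steps of $\eta$, until the next step would enlarge it by a factor of at most $9/8$. This happens at a radius of at most $1/2$. Remove the ball as a cluster, discard the next shell, and continue.

The clusters have diameter at most $1$ and lie more than $\eta$ apart, and at most $k/4$ tokens are discarded. Hence at least $k/4$ pairs have their ends in different clusters. A greedy two-coloring of the clusters separates $h\ge k/8$ of these pairs. Call their ends left and right tokens according to color.

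*Match.* Join a new source to the nodes of the left tokens, and a new sink to those of the right tokens. Use one edge per token, with $c_e=d_e=0$ and $r_e=\Theta/h$. One can send $h$ units from source to sink at cost at most $3\Theta$. Part (a) therefore finds such a flow of cost at most $3\rho\Theta$, and we make it acyclic.

The flows $y_u$ on the new edges satisfy $\sum_uy_u^2\le3\rho h$. Paths through tokens with $y_u>6\rho$ thus carry at most $h/2$. Delete these paths and scale the rest by $1/(6\rho)$. The result is a routed fractional matching $\mu$ between left and right tokens. It has total weight at least $k/(96\rho)$ and cost at most $3\rho\Theta$.

*Mix.* Replace each $p_u$ by $p_u+\frac12\sum_v\mu_{uv}(p_v-p_u)$, where $\mu_{uv}=\mu_{vu}$. The routing extends to the new vectors if we add the traffic of the matching. By concavity of entropy and Pinsker's inequality, the total entropy of the $p_u$ grows by at least

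$$\tfrac14\sum_{u\text{ left},\,v\text{ right}}\mu_{uv}\|p_u-p_v\|_1^2\ge\frac{k\eta^2}{384\rho}.$$

The total entropy never exceeds $2k\ln(2k)$, so there are $T=O(\rho\log^3(2k))$ rounds. The final cost is $O(T^2\rho\Theta)$, as required. ∎

### A.2. Proof of Proposition 10: Hardness

We use label cover in the following form [23, 24]. For any integer $\tau\ge1$, a 3SAT formula of size $\nu$ can be converted in time $\nu^{O(\tau)}$ into a bipartite graph on $X\cup Y$ that is regular on each side. It has $M$ constraints $uv$, each with a map $\sigma_{uv}$ from the labels of $u\in X$ to those of $v\in Y$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, no labeling satisfies more than $2^{-\tau}M$ of them.

We compose a standard label cover network with itself; compare [22]. Fix a depth $D$, and put $g=2^D$ and $\tau=10D+17$. An edge of *size* $\zeta$ has cost $\zeta$ and resistance $1/\zeta$. The network $N_0$ is a single edge of size $1$. The network $N_i$ has terminals $s,t$ and consists of:

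- an initial edge $ss'$ of size $1$;
- edges of size $1/|X|$ from $s'$ to each $u\in X$, and from $u$ to a node $(u,a)$ for each label $a$;
- edges of size $1/|Y|$ from $t$ to each $v\in Y$, and from $v$ to a node $(v,a')$ for each label $a'$;
- for each constraint $uv$ and label $a$, a copy of $N_{i-1}$ between $(u,a)$ and $(v,\sigma_{uv}(a))$, with all sizes divided by $M$.

*Satisfiable formulas.* Follow a satisfying labeling at every level, and let each edge used carry a flow equal to its size. By regularity this is a unit flow. In $N_D$, its construction cost and its flow cost both equal $C:=5D+1$.

*Unsatisfiable formulas.* Let $\theta_i$ be the infimum of $F(x)/q$ over all $s$–$t$ flows $x$ in $N_i$ of any value $q>0$. Scaling all sizes leaves $\theta_i$ unchanged, and $\theta_0=2$. We claim that $\theta_i\ge\min\{g,2\theta_{i-1}\}$, which gives $\theta_D\ge g$.

Take a flow with $F(x)<gq$, which we may assume is acyclic. The initial edge costs $1+q^2$, so $1/g<q<g$ and $F(x)<g^2$. Decompose the flow into paths. Each path crosses an odd number of copies of $N_{i-1}$. Call it *direct* if it crosses exactly one. We bound the weight of the direct paths in three groups.

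1. Call an edge *overloaded* if its flow exceeds $8g$ times its size. Such an edge costs more than $8g$ per unit of flow. Paths that meet one therefore weigh at most $q/8$.
2. For $u\in X\cup Y$, let $\mathcal L(u)$ be the set of labels $a$ whose edge from $u$ to $(u,a)$ carries flow. Call $u$ *heavy* if $|\mathcal L(u)|>B:=64g^4$. Since $c(x)<g^2$, the edges that join heavy nodes to $s'$ or $t$ have total size at most $g^2/B$. The remaining direct paths through heavy nodes thus weigh at most $8g^3/B\le q/8$.
3. Every other direct path crosses a copy $(uv,a)$ for which $u$ and $v$ are not heavy, $a\in\mathcal L(u)$ and $\sigma_{uv}(a)\in\mathcal L(v)$. Choosing labels at random from the lists shows that there are at most $2^{-\tau}B^2M$ such copies. The initial edge of a copy used by these paths is not overloaded, so it carries at most $8g/M$. These paths weigh at most $8gB^22^{-\tau}=1/(4g)\le q/4$.

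At least half of the flow therefore crosses three or more copies. By acyclicity, all paths cross a given copy in the same direction. The values of the flows through the copies thus sum to at least $2q$, and $F(x)\ge2\theta_{i-1}q$. This proves the claim.

*Parameters.* The network $N_D$ has $M^D\le m\le\nu^{O(D^2)}$ edges. Its sizes lie in $[M^{-D},1]$, so $R\le m$, and scaling the objective by $M^D$ makes the data integers of size at most $m^2$. Take $D=\lceil\log^k\nu\rceil$, with the constant $k$ so large that $(2+1/k)(1/2-\delta)<1$. The reduction then runs in quasi-polynomial time, and $2^D>2\beta C$ for all large $\nu$. ∎
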